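# Exact Gaussian thresholds and all limit laws for subgraph counts estimated by network sampling in a sparse Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies estimated subgraph counts in a Stochastic Block Model on $N$ nodes. Edge probabilities are of order $N^{-\beta}$, and nodes are sampled with probability $cN^{-\alpha}$. Mandal and Chatterjee (2024) bounded the distance between the standardized estimate and the normal law. For sparse ego-centric sampling, their theorem requires a structural assumption on the target graph. We treat every connected target graph and every $(\alpha,\beta)\in[0,1]\times[0,\infty)$, under both induced and ego-centric network formation. We obtain a necessary and sufficient condition for a standard normal limit, and a rate of normal approximation that is exact whenever $\alpha>0$. We also prove that the standardized estimate always has a limit law, and we identify it. The answer depends on all minimal vertex covers of the target graph, and not only on the smallest ones. As a result, the limit can be normal with variance less than one, and the central limit theorem can fail and then hold again as the population becomes sparser. We settle the limit laws for subgraph counts left open by Mandal and Chatterjee, prove their conjecture about triangles, and construct valid prediction intervals that use no model parameters.

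*Keywords:* Induced, Ego-centric, Minimal vertex cover, Normal approximation, Poisson limit, Sparse sampling.

## 1 Introduction

A large network is often seen only through a sample of its nodes, and its subgraph counts must then be estimated. The problem has a long history (cf. Frank (1978)). Klusowski and Wu (2018) obtained minimax bounds under induced and neighborhood sampling. For induced sampling from a fixed network, Bhattacharya et al. (2022) characterized asymptotic normality by truncated moment conditions, and Daniel and Mukherjee (2026) proved limit theorems for biclique counts and codegrees.

For fully observed Erdős–Rényi graphs, Ruciński (1988) found the exact condition for asymptotic normality, and Barbour et al. (1989) gave a rate. Chatterjee et al. (2025) extended the central limit theorem (CLT) to sparse graphon models.

The closest work is Mandal and Chatterjee (2024), cited below as [MC]. Their population is a sparse Stochastic Block Model (SBM) with model sparsity level $\beta$, and nodes are sampled at sparsity level $\alpha$. In the induced case ($l=1$), a pair is observed if both of its nodes are sampled. In the ego-centric case ($l=2$), one sampled node suffices.

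Fix a simple connected graph $H$ on $[R]=\{1,\dots,R\}$, with $R\ge2$. Let $S_N(H)$ and $\widehat S_{N,l}(H)$ be its population and observed counts. Let $f$ be the probability that a given copy is observed. The pivotal quantity is

$$
T_N=\frac{\widehat S_{N,l}(H)-fS_N(H)}{\sigma_N},\qquad \sigma_N^2=\operatorname{Var}\big(\widehat S_{N,l}(H)-fS_N(H)\big),\tag{1.1}
$$

where the variance is taken over both the model and the design. Throughout, $Z\sim N(0,1)$ and

$$
d_1(X,Y)=\sup\{|\mathbf Eh(X)-\mathbf Eh(Y)|:\ \sup_x(|h(x)|+|h'(x)|)\le1\}.
$$

### 1.1 Overview of the Gaussian approximation results

Let $m(t:H)$ be the largest number of edges spanned by $t$ vertices of $H$. Put $\tau=R$ if $l=1$, and let $\tau$ be the minimum vertex cover size of $H$ if $l=2$. The main theorem of [MC] (Theorem 3.1 there) states that

$$
d_1(T_N,Z)=O(N^{g^*/2}),\qquad g^*=\max_{1\le t\le R}\{-t+\alpha\min(t,\tau)+\beta\,m(t:H)\}.\tag{1.2}
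$$

When $l=2$ and $\alpha>0$, it requires their Assumption (A.5): for every $t$, some $t$-set spanning $m(t:H)$ edges contains, or is contained in, a minimum vertex cover. This already fails for the path on five vertices.

Theorem 3.1 below needs no such assumption. It gives an explicit exponent $\gamma\ge0$ with $d_1(T_N,Z)=O(N^{-\gamma})$, together with a matching lower bound when $\alpha>0$. The CLT holds exactly when $\gamma>0$. Wherever (1.2) applies and tends to zero, $\gamma=-g^*/2$. For general $H$, the condition $g^*<0$ is neither necessary nor sufficient for the CLT.

### 1.2 Overview of the remaining limit laws and of the prediction intervals

Outside the Gaussian region, [MC] obtain Poisson based limits for strictly balanced $H$, on part of the boundary. Theorem 3.3 gives the limit for every $H$ and every $(\alpha,\beta)$. The variance of $T_N$ splits into three parts. The first produces a Gaussian variable, and the second produces an independent discrete variable. The third comes from events of vanishing probability and is lost in the limit. Table 1 compares the results.

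**Table 1.** Results for ego-centric network formation.

| Question | [MC] | This article |
|---|---|---|
| Rate for $\alpha>0$ | Upper bound under (A.5) | Exact order for every $H$ |
| Condition for the CLT | Sufficient, and necessary in special cases | Necessary and sufficient |
| Other limit laws | Strictly balanced $H$, part of the boundary | Every $H$ and every $(\alpha,\beta)$ |
| Valid prediction intervals | Known model parameters | No model parameters used |

For Erdős–Rényi graphs at the threshold, strictly balanced graphs have Poisson limits (cf. Bollobás (1981), and Coulson et al. (2016) for the SBM). Other graphs were studied by Janson (1987) and Bollobás and Wierman (1989); see Chapter 3 of Janson et al. (2000). We borrow two ideas from that literature: reducing a count to its largest critical subgraph, and building critical subgraphs through successive Poisson extensions. The new feature here is that several sampling patterns of one graph compete, and each has its own threshold.

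Section 2 states the assumptions, Section 3 the results, and Section 4 two examples. All proofs are in the Appendix.

## 2 The population model and the sampling design

We use the following assumptions. They are implied by Assumptions (A.1)–(A.4) of [MC], and they also allow $K=1$.

**(A.1)** Node $i\in[N]$ has a fixed label $z_i\in[K]$. The edge indicators $Y_{ij}=Y_{ji}$, $i<j$, are independent Bernoulli$(\pi_{N,z_i,z_j})$ variables.

**(A.2)** The proportion of nodes with label $k$ tends to $\lambda_k>0$.

**(A.3)** For some $\beta\ge0$, $N^\beta\pi_{N,k,k'}\to c_{k,k'}\in[0,\infty)$ for all $k,k'$. Moreover, $c_{k_0,k_0}>0$ for some $k_0$.

**(A.4)** The sampling indicators $W_i$ are i.i.d. Bernoulli$(p_N)$ and independent of the edges. Here $p_N=cN^{-\alpha}$, with $\alpha\in[0,1]$ and $c>0$, and $c<1$ if $\alpha=0$.

Let $\mathcal D=\{[R]\}$ if $l=1$, and let $\mathcal D$ be the family of all vertex covers of $H$ if $l=2$. For an injective map $\mathbf s:[R]\to[N]$, put

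$$
Y_{\mathbf s}=\prod_{\{i,j\}\in E(H)}Y_{s_is_j},\qquad J_{\mathbf s}=\mathbf 1\big(\{i:W_{s_i}=1\}\in\mathcal D\big).
$$

Then $S_N(H)=\sum_{\mathbf s}Y_{\mathbf s}$, $\widehat S_{N,l}(H)=\sum_{\mathbf s}J_{\mathbf s}Y_{\mathbf s}$ and $f=\mathbf EJ_{\mathbf s}$. We write $\mathcal M$ for the members of $\mathcal D$ that are minimal under inclusion. The notation $x_N\asymp y_N$ means that $x_N/y_N$ eventually lies between two positive constants.

## 3 Theoretical results

A *marked graph* $F$ is a finite graph with a set $M(F)$ of marked vertices. Subgraphs, unions and intersections are formed from vertices, edges and marks. In particular, a subgraph may omit marks. Define

$$
\psi(F)=|V(F)|-\alpha|M(F)|-\beta|E(F)|,\qquad \phi(F)=\min_{\emptyset\ne Q\subseteq F}\psi(Q).\tag{3.1}
$$

We will often use the identity

$$
\psi(F\cup F')+\psi(F\cap F')=\psi(F)+\psi(F').\tag{3.2}
$$

Let $\mathbb G_N$ be the population network with the sampled nodes marked. An *embedding* is an injective map that sends edges to edges and marked vertices to marked vertices. Let $S(F)$ be the number of embeddings of $F$ in $\mathbb G_N$. Write $H_D$ for $H$ with marked set $D$, and $H_D[A]$ for its restriction to $A\subseteq[R]$. Put $S_D=S(H_D)$.

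For $D\in\mathcal D$, let $a_D=\sum_{M\subseteq D,\,M\in\mathcal D}(-1)^{|D\setminus M|}$. Thus $a_D=1$ for $D\in\mathcal M$. Put $a_\emptyset=-f$ and $\mathcal D^\circ=\mathcal D\cup\{\emptyset\}$. Möbius inversion gives $J_{\mathbf s}=\sum_{D\in\mathcal D}a_D\prod_{i\in D}W_{s_i}$. The numerator in (1.1) has mean zero, so

$$
\widehat S_{N,l}(H)-fS_N(H)=\sum_{D\in\mathcal D^\circ}a_D(S_D-\mathbf ES_D).\tag{3.3}
$$

With $e(A)$ denoting the number of edges of $H$ inside $A$, put

$$
\psi_D=\psi(H_D),\qquad \phi_D=\phi(H_D)=\min_{\emptyset\ne A\subseteq[R]}\{|A|-\alpha|A\cap D|-\beta e(A)\},\tag{3.4}
$$

$$
\nu=\max_{D\in\mathcal M}(2\psi_D-\phi_D),\qquad \delta_D=\nu-2\psi_D+\phi_D,\qquad \gamma=\min_{D\in\mathcal M}\Big\{\delta_D+\tfrac12(\delta_D+\phi_D)_+\Big\}.\tag{3.5}
$$

Call $D\in\mathcal M$ *dominant* if $\delta_D=0$. Then $\gamma>0$ if and only if $\phi_D>0$ for every dominant $D$.

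**Theorem 3.1 (The order of the $d_1$ distance).** *Suppose that (A.1)–(A.4) hold. For every connected $H$, for $l=1,2$, and for every $(\alpha,\beta)\in[0,1]\times[0,\infty)$:*

*(a) $N^{-\nu}\sigma_N^2\to s^2\in(0,\infty)$, where $s^2$ is given in (3.7).*

*(b) $d_1(T_N,Z)=O(N^{-\gamma})$.*

*(c) If $\alpha>0$, then $d_1(T_N,Z)\asymp N^{-\gamma}$.*

*(d) $T_N\xrightarrow{d}N(0,1)$ if and only if $\gamma>0$.*

**Corollary 3.2 (Comparison with the earlier bound).** *Suppose that $l=1$, or that $\alpha=0$, or that $H$ satisfies (A.5). Then $\gamma=\frac12(-g^*)_+$. In particular, if $\alpha>0$ and $g^*<0$, the rate in (1.2) cannot be improved.*

**Remark 1 (Reading the exponent).** The cover $D$ carries a share of order $N^{-\delta_D}$ of the variance. The scarcest subgraph of $H_D$ has an expected count of order $N^{\phi_D}$, and each copy of it moves $T_N$ by about $N^{-(\delta_D+\phi_D)/2}$. The error due to $D$ is its variance share times this jump, with the jump capped at one. The cap is needed, because $T_N$ can be asymptotically standard normal while $\mathbf ET_N^3\to\infty$ (Proposition 4.2). Bhattacharya et al. (2022) found a similar need for truncation in deterministic networks with hubs.

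### 3.1 Limit laws at all sparsity levels

If $\alpha>0$, let $\mathcal I$ be the family of dominant sets. If $\alpha=0$, the exponents do not depend on $D$, and we put $\mathcal I=\mathcal D^\circ$. In both cases $a_D$ is a constant for $D\in\mathcal I$. Split $\mathcal I$ into $\mathcal I_+,\mathcal I_0,\mathcal I_-$ according to the sign of $\phi_D$.

For a marked graph $F$ with a labelling $u:V(F)\to[K]$, define

$$
w(F,u)=c^{|M(F)|}\prod_{i\in V(F)}\lambda_{u_i}\prod_{\{i,j\}\in E(F)}c_{u_i,u_j}.
$$

For $F\subseteq F'$, let $w(F'\setminus F,u)$ be the same product over the marks, vertices and edges of $F'$ that are not in $F$. We omit $u$ when the graph already carries labels.

**The variance components.** A *gluing* $\xi$ is an injective map from a non-empty subset of $[R]$ into $[R]$. Identify each vertex $i$ of $H_D$ in the domain of $\xi$ with the vertex $\xi(i)$ of a disjoint copy of $H_{D'}$. Let $F_\xi=F_\xi(D,D')$ and $Q_\xi$ be the union and the intersection of the two copies. For $D,D'\in\mathcal I$, put

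$$
\Gamma(D,D')=\sum_{\xi:\,\psi(F_\xi)=\nu}\ \sum_u w(F_\xi,u)\Big(1-\lim_{N\to\infty}p_N^{|M(Q_\xi)|}\prod_{\{i,j\}\in E(Q_\xi)}\pi_{N,u_i,u_j}\Big),\tag{3.6}
$$

$$
s_\bullet^2=\sum_{D,D'\in\mathcal I_\bullet}a_Da_{D'}\Gamma(D,D')\quad(\bullet\in\{+,0,-\}),\qquad s^2=s_+^2+s_0^2+s_-^2.\tag{3.7}
$$

**The discrete component.** If $\mathcal I_0$ is empty, put $X=0$. Otherwise we use the following terms.

- The *reduction* of a marked graph deletes its marks if $\alpha=0$ and its edges if $\beta=0$. It does not change $\psi$.
- A *pattern* is a copy of a non-empty subgraph $P$ of the reduction of some $H_D$, $D\in\mathcal I_0$, with $\psi(P)=0$.
- A marked graph $F$ is *admissible* if it is a finite, possibly empty, union of patterns and $\psi(F)=0$.
- An admissible $F'\supsetneq F$ is a *simple extension* of $F$ if no admissible graph lies strictly between them.

Define a random labelled admissible graph $\mathbb U$, up to isomorphism, by

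$$
\mathbf P(\mathbb U\cong F)=\frac{w(F)}{\operatorname{aut}(F)}\,e^{-\Lambda(F)},\qquad \Lambda(F)=\sum_{F'}\frac{w(F'\setminus F)}{\operatorname{aut}(F'\mid F)}.\tag{3.8}
$$

The sum is over the labelled simple extensions of $F$, up to isomorphisms that fix each vertex of $F$. Automorphisms preserve marks and labels, and $\operatorname{aut}(F'\mid F)$ counts those that fix each vertex of $F$. Lemma D.6 shows that the sum is finite and that (3.8) is a probability distribution.

Form $\mathbb U^+$ by restoring what the reduction deleted. If $\alpha=0$, mark each vertex of $\mathbb U$ independently with probability $c$. If $\beta=0$, join vertices with labels $k,k'$ independently with probability $c_{k,k'}$. Otherwise $\mathbb U^+=\mathbb U$.

For $D\in\mathcal I_0$, let $A_D$ be the union of all sets $A$ with $\psi(H_D[A])=0$, and put $P_D=H_D[A_D]$. For a map $x$ from $A_D$ into a labelled vertex set, let

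$$
\omega_D(x)=\sum_u w(H_D\setminus P_D,u),
$$

where $u$ runs over the labellings of $[R]$ that give each $i\in A_D$ the label of $x(i)$. Finally, put

$$
X=\sum_{D\in\mathcal I_0}a_D\sum_{x\text{ an embedding of }P_D\text{ in }\mathbb U^+}\omega_D(x).\tag{3.9}
$$

**Theorem 3.3 (All limit laws).** *Suppose that (A.1)–(A.4) hold. For every connected $H$, for $l=1,2$, and for every $(\alpha,\beta)\in[0,1]\times[0,\infty)$,*

$$
T_N\xrightarrow{d}\frac{s_+Z+X-\mathbf EX}{s},\tag{3.10}
$$

*where $Z$ and $X$ are independent and $\operatorname{Var}X=s_0^2$. Moreover, $s_\bullet>0$ if and only if $\mathcal I_\bullet\ne\emptyset$. In particular, the limit has variance $1-s_-^2/s^2$.*

The next result makes the limit explicit in the triangle and star cases left open in [MC]. Put $q_k=\sum_r\lambda_rc_{k,r}$ and $q_{k,k'}=\sum_r\lambda_rc_{k,r}c_{k',r}$. Let $n_k$ and $n_{k,k'}$, $k\le k'$, be independent Poisson variables with means $c\lambda_k$ and $c^2\lambda_k\lambda_{k'}c_{k,k'}/(1+\mathbf 1(k=k'))$.

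**Corollary 3.4 (Triangles and stars).** *Let $l=2$. In cases (a)–(d), $T_N\xrightarrow{d}(V-\mathbf EV)/\sqrt{\operatorname{Var}V}$.*

*(a) $H$ is the triangle, $2\alpha+\beta=2$ and $0<\beta<1/2$. Here $V=\sum_{k\le k'}q_{k,k'}n_{k,k'}$.*

*(b) $H$ is the triangle and $(\alpha,\beta)=(3/4,1/2)$. Given the $n_{k,k'}$, $V$ is Poisson with mean $\sum_{k\le k'}q_{k,k'}n_{k,k'}$.*

*(c) $H$ is the triangle and $(\alpha,\beta)=(1,0)$. Generate an SBM with class sizes $n_k$ and edge probabilities $c_{k,k'}$. Then $V$ is the sum of $q_{k,k'}$ over its edges, where $k,k'$ are the labels of the endpoints.*

*(d) $H$ is the star on $R$ vertices and $(\alpha,\beta)=(1,1)$. Here $V=\sum_k\sum_{i\le n_k}\binom{\zeta_{k,i}}{R-1}$, where the $\zeta_{k,i}$ are further independent Poisson$(q_k)$ variables.*

*For the triangle, $T_N\xrightarrow{P}0$ whenever $2\alpha+\beta>2$ or $2\alpha+3\beta>3$.*

Thus the triangle has no non-degenerate Gaussian limit on $\{2\alpha+\beta\ge2\}$. This proves the conjecture in Remark 7 of [MC].

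**Remark 2 (Two differences from [MC]).** Take $l=1$, a strictly balanced $H$, and a boundary point with $0<\alpha<1$. Then $X$ is $|\mathrm{Aut}(H)|$ times a Poisson variable with mean $\lim\mathbf E\widehat S_{N,1}(H)/|\mathrm{Aut}(H)|$. This divisor is missing from Theorem 3.4 of [MC]. It is needed because $\widehat S_{N,l}(H)$ counts labelled copies. Also, [MC] state that there is no limit law when $l=1$ and $\alpha=1$. Theorem 3.3 gives one, which is degenerate unless $\beta=0$.

### 3.2 Prediction intervals without model parameters

The intervals of [MC] have guaranteed asymptotic coverage when the model parameters are known. Consider instead the variance estimator of Horvitz and Thompson (1952),

$$
\widehat\sigma_N^2=\sum_{\mathbf s,\mathbf s'\text{ sharing a node}}\Big(1-\frac{f^2}{\mathbf E[J_{\mathbf s}J_{\mathbf s'}]}\Big)J_{\mathbf s}J_{\mathbf s'}Y_{\mathbf s}Y_{\mathbf s'}.
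$$

It depends only on $p_N$ and the observed copies of $H$. Proposition 2.4 of Bhattacharya et al. (2022) is a related studentized result for induced sampling from a fixed network.

**Theorem 3.5 (Studentized CLT).** *Suppose that (A.1)–(A.4) hold, $\mathcal I_+\ne\emptyset$ and $\mathcal I_0=\emptyset$. Then*

$$
\frac{\widehat S_{N,l}(H)-fS_N(H)}{\widehat\sigma_N}\xrightarrow{d}N(0,1).
$$

Hence the interval with endpoints $(\widehat S_{N,l}(H)\pm z\widehat\sigma_N)/f$ covers $S_N(H)$ with probability tending to $\mathbf P(|Z|\le z)$. The hypothesis holds whenever $\gamma>0$. It also holds when the limit of $T_N$ is normal with variance in $(0,1)$.

## 4 Two examples

Both examples concern the ego-centric case. The first shows that $g^*<0$ is not necessary for the CLT.

**Proposition 4.1.** *For the path on five vertices,*

$$
\gamma=\tfrac12\big(\min\{1-\alpha,\ 3-2\alpha-2\beta,\ 5-2\alpha-4\beta\}\big)_+ .
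$$

At $(\alpha,\beta)=(0.9,0.4)$ this gives $d_1(T_N,Z)\asymp N^{-1/20}$, although $g^*\ge0.2$.

The second example shows that $g^*<0$ is not sufficient. It also shows that the Gaussian region need not be monotone in $\beta$.

**Proposition 4.2.** *Let $H$ be the complete bipartite graph with sides of sizes 4 and 6, together with one further vertex joined to two vertices of the larger side. For $\alpha=3/10$, the limit of $T_N$ is as follows.*

| Range of $\beta$ | Limit law |
|---|---|
| $[0,\,41/120)$ | $N(0,1)$ |
| $41/120$ | Sum of independent non-degenerate normal and discrete variables |
| $(41/120,\,7/20]$ | $N(0,\theta)$ with $0<\theta<1$ |
| $(7/20,\,19/52)$ | $N(0,1)$, although $\mathbf ET_N^3\to\infty$ |
| $19/52$ | Non-degenerate and discrete |
| $(19/52,\,\infty)$ | Point mass at $0$ |

*If $K=1$ and $41/120<\beta<7/20$, then $\theta=15/31$. Moreover, $g^*<0$ for all $\beta\le7/20$.*

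## Conclusion

For every connected target graph, the minimal vertex covers determine the order of the variance, the Gaussian region and the limit law of the ego-centric estimate under sparse sampling. They also determine the exact speed of normal approximation. The same results hold for induced sampling. For dense sampling we obtain the limit laws, the Gaussian region and an upper bound on the speed, but we do not claim a matching lower bound.

## Appendix

### Appendix A: Notation and definitions

The letters $C,C_1,C_2$ denote positive constants that depend only on $H$ and on the model and design parameters. We write $\kappa$ for a joint cumulant and $\kappa_r$ for the $r$-th cumulant.

For an injective map $\mathbf s:V(F)\to[N]$, let $I(F,\mathbf s)$ indicate that $\mathbf s$ embeds $F$ in $\mathbb G_N$. It is a product of some of the independent variables $W_i$ and $Y_{ij}$, and $\mathbf ES(F)=O(N^{\psi(F)})$. A family of such maps is *connected* if joining those that share a node gives a connected graph.

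Note that $f\asymp N^{-\alpha\tau}$. Put $b_D=N^{\psi_D-\nu/2}$ for $D\in\mathcal D$, and $b_\emptyset=N^{\psi_\emptyset-\alpha\tau-\nu/2}$. For $D\in\mathcal D^\circ$, put

$$
j_D=b_DN^{-\phi_D},\qquad \epsilon_D=b_Dj_D\min(1,j_D),\qquad V_D=a_D(S_D-\mathbf ES_D)/\sigma_N .
$$

Then $T_N=\sum_{D\in\mathcal D^\circ}V_D$, and each of $b_D,j_D,\epsilon_D$ is an exact power of $N$. For $D\in\mathcal D$ we have $b_Dj_D=N^{-\delta_D}$ and $j_D=N^{-(\delta_D+\phi_D)/2}$. Therefore

$$
\epsilon:=N^{-\gamma}=\max_{D\in\mathcal M}\epsilon_D .
$$

### Appendix B: Proofs of main results

**Proof of Theorem 3.1(a).** If $D\notin\mathcal I$, Lemmas D.1 and D.2 give $\operatorname{Var}(a_DS_D)=O(N^\nu b_Dj_D)=o(N^\nu)$. So (3.3) and Lemma D.3 give $N^{-\nu}\sigma_N^2\to s^2$. We now show that $s_\bullet>0$ whenever $\mathcal I_\bullet\neq\emptyset$.

For $\alpha>0$ this follows from Lemma D.3, since $a_D=1$ on $\mathcal I$.

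For $\alpha=0$, exactly one of the three families is non-empty, so it suffices to prove $s>0$. We have

$$
\sigma_N^2=\sum_{\mathbf s,\mathbf s'}\operatorname{Cov}(J_{\mathbf s},J_{\mathbf s'})\,\mathbf E[Y_{\mathbf s}Y_{\mathbf s'}],
$$

and every term is non-negative by Theorem C.2(a). Let $A$ attain the minimum in (3.4). Keep only the pairs inside class $k_0$ that agree on $A$ and are otherwise disjoint.

For these pairs the covariance equals $\operatorname{Var}\mathbf E[J_{\mathbf s}\mid W_{s_i},\,i\in A]$. This is a positive constant, because $J_{\mathbf s}$ is increasing and depends on each of its $R$ coordinates. For $l=2$, the dependence on coordinate $i$ is seen by taking a neighbor $i'$ of $i$: the set $[R]\setminus\{i'\}$ is a cover, and $[R]\setminus\{i,i'\}$ is not. The retained pairs contribute a quantity of order $N^\nu$. ∎

**Proof of Theorem 3.1(b).** Since $d_1\le2$, we may assume $\gamma>0$. Part (a) and Lemma D.1 give, for all $r\ge2$,

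$$
\mathbf E|V_D|\le Cb_D,\qquad |\kappa(V_{D_1},\dots,V_{D_r})|\le r^{Cr}b_{D_1}j_{D_2}\cdots j_{D_r}.\tag{B.1}
$$

Any of the $r$ sets may be placed first. Taking the geometric mean of the resulting bounds gives

$$
|\kappa(V_{D_1},\dots,V_{D_r})|\le r^{Cr}\prod_{k=1}^r\big(b_{D_k}j_{D_k}^{\,r-1}\big)^{1/r}.\tag{B.2}
$$

Call $D\in\mathcal D^\circ$ *light* if $j_D\to0$, and *heavy* otherwise. Heavy sets have $j_D\ge1$. Dominant sets are light, because $\gamma>0$. Let $L$ and $B$ be the sums of $V_D$ over the light and the heavy sets respectively, so that $T_N=L+B$. Put

$$
\eta=\max_{D\text{ light}}j_D,\qquad h=\max_{D\text{ heavy}}b_Dj_D,
$$

with $h=0$ if no set is heavy. Then $\eta$ is a negative power of $N$. By Lemma D.2, $h\le\epsilon$, and $b_Dj_D^2\le\epsilon$ for light $D$. Heavy sets satisfy $b_D\le h$, so (B.1) yields

$$
\mathbf E|B|\le C_1h,\qquad \operatorname{Var}B\le Ch,\qquad \sum_{D\text{ heavy}}\ \sum_{D'\text{ light}}|\operatorname{Cov}(V_D,V_{D'})|\le Ch\eta .\tag{B.3}
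$$

Consequently,

$$
\operatorname{Var}L=1-\operatorname{Var}B+O(h\eta)=1+O(\epsilon).\tag{B.4}
$$

Apply Theorem C.1 to $L$. Its summands are $a_D(I(H_D,\mathbf s)-\mathbf EI(H_D,\mathbf s))/\sigma_N$, and we join two of them when they share a node. For three such indicators, write $\bar I_k=I_k-\mathbf EI_k$. The inequality $|\bar I_k|\le I_k+\mathbf EI_k$ and Theorem C.2(a) give

$$
\mathbf E|\bar I_1\bar I_2\bar I_3|+\mathbf E|\bar I_1\bar I_2|\,\mathbf E|\bar I_3|\le16\,\mathbf E[I_1I_2I_3].
$$

Only connected triples occur. By Lemma D.1, and the geometric mean used for (B.2), the sum in Theorem C.1 is at most $C\max_{D\text{ light}}b_Dj_D^2\le C\epsilon$. Hence

$$
d_1(T_N,Z)\le\mathbf E|B|+\big|\sqrt{\operatorname{Var}L}-1\big|+d_1\big(L/\sqrt{\operatorname{Var}L},\,Z\big)=O(\epsilon).\qquad∎
$$

**Proof of Theorem 3.1(c) when $\gamma>0$.** We keep the notation above. By (B.2), $|\kappa_r(L)|\le r^{Cr}\epsilon\eta^{r-3}$ for $r\ge3$, so Lemma D.5 applies to $L$. For fixed $t$, Theorem C.3 and (B.3) give

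$$
\mathbf Ee^{itT_N}=\mathbf Ee^{itL}\,\mathbf Ee^{itB}+O(h\eta),\qquad |\mathbf Ee^{itB}-1|\le C_1|t|h .
$$

Combining these facts with (B.4), we obtain

$$
e^{t^2/2}\,\mathbf Ee^{itT_N}-1=\frac{t^2}{2}\operatorname{Var}B-\frac{it^3}{6}\kappa_3(L)+(\mathbf Ee^{itB}-1)+o(\epsilon).\tag{B.5}
$$

Since $h$ is zero or a power of $N$, there are two cases.

*Case 1: $h=\epsilon$.* By Lemma D.2, every heavy $D\notin\mathcal M$ has $b_Dj_D\le N^{-\alpha}\epsilon$, and so $\operatorname{Var}V_D=o(\epsilon)$. Thus $h$ is attained at some $D\in\mathcal M$. For that set, Lemma D.3 gives $\operatorname{Var}V_D\asymp\epsilon$. The variables $V_D$, $D\in\mathcal M$, have non-negative covariances. Hence $\operatorname{Var}B\ge C_2\epsilon$ for large $N$.

For $t>0$, the real part of (B.5) is therefore at least $(C_2t^2/2-C_1t-o(1))\epsilon$. The constants $C_1,C_2$ do not depend on $t$, and we fix $t=4C_1/C_2$.

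*Case 2: $h=o(\epsilon)$.* Now $\epsilon=b_Dj_D^2$ for some light $D\in\mathcal M$. Expand $\kappa_3(L)$ by multilinearity. By (B.2) and Lemma D.2, the terms involving a set outside $\mathcal M$ are $O(N^{-\alpha/3}\epsilon)$. By Lemma D.4, the remaining terms have a positive sum of order $\epsilon$. For $t=1$, the imaginary part of (B.5) thus has modulus of order $\epsilon$.

In both cases there is a fixed $t$ with $|\mathbf Ee^{itT_N}-\mathbf Ee^{itZ}|\ge\epsilon/C$ for large $N$. The left side is at most $2(1+|t|)\,d_1(T_N,Z)$. ∎

**Proof of Theorem 3.1(d), and of (c) when $\gamma=0$.** If $\gamma>0$, the CLT follows from (b). Suppose $\gamma=0$, so that $\mathcal I_0\cup\mathcal I_-\neq\emptyset$. We use Theorem 3.3, whose proof relies only on part (a).

If $\mathcal I_0\ne\emptyset$, then $X$ is non-constant and takes countably many values. The limit (3.10) is then not normal, by Cramér's theorem that independent summands of a normal variable are normal or constant. If $\mathcal I_0=\emptyset$, the limit has variance less than one. In either case the limit is not $N(0,1)$, and so $\liminf d_1(T_N,Z)>0$. ∎

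**Proof of Corollary 3.2.** We first record that

$$
\text{if }D_0\in\mathcal M\text{ maximizes both }\psi_D\text{ and }\psi_D-\phi_D\text{ over }\mathcal M,\text{ then }\gamma=\tfrac12(\phi_{D_0})_+ .\tag{B.6}
$$

Indeed, such a $D_0$ maximizes $b_D$ and $j_D$. It is therefore dominant and maximizes $\epsilon_D$.

Let $\psi^*=R-\alpha\tau-\beta|E(H)|=\max_{D\in\mathcal M}\psi_D$. For $D\in\mathcal D$ and $|A|=t$, we have $|D\setminus A|\ge\tau-\min(t,\tau)$. Hence

$$
\psi_D-\psi(H_D[A])=R-t-\alpha|D\setminus A|-\beta(|E(H)|-e(A))\le\psi^*+g^* .
$$

Choose $t$ attaining $g^*$. Under each of the three hypotheses, there are a $t$-set $A$ with $e(A)=m(t:H)$ and a set $D_0\in\mathcal D$ of size $\tau$ with $\alpha|A\cap D_0|=\alpha\min(t,\tau)$. For this pair the inequality is an equality. So $D_0$ satisfies the hypothesis of (B.6), and $\phi_{D_0}=-g^*$. ∎

**Proof of Theorem 3.3.** The claim about $s_\bullet$ was established in the proof of Theorem 3.1(a). Divide (3.3) by $N^{\nu/2}$. The terms with $D\notin\mathcal I$ tend to zero in $L^2$. Those with $D\in\mathcal I_-$ tend to zero in $L^1$, because $\psi_D-\nu/2=\phi_D/2<0$. It remains to study

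$$
G_N=N^{-\nu/2}\sum_{D\in\mathcal I_+}a_D(S_D-\mathbf ES_D),\qquad X_N=N^{-\nu/2}\sum_{D\in\mathcal I_0}a_DS_D .
$$

By Lemma D.3, $\operatorname{Var}G_N\to s_+^2$. For $r\ge3$, the bound (B.2), which does not require $\gamma>0$, gives

$$
\kappa_r(G_N)=O\Big(\max_{D\in\mathcal I_+}N^{-(r-2)\phi_D/2}\Big)\to0.
$$

Thus $G_N\xrightarrow{d}s_+Z$ by the method of moments.

Suppose $\mathcal I_0\neq\emptyset$. Let $\mathbb U_N$ be the union of all patterns in the reduction of $\mathbb G_N$. Let $\mathbb U_N^+$ be $\mathbb U_N$ with the deleted marks or edges on its vertex set restored. By Lemma D.6, the isomorphism class of $\mathbb U_N$ converges in total variation to that of $\mathbb U$. The restored variables are independent of $\mathbb U_N$, and their success probabilities converge. So the same convergence holds for $\mathbb U_N^+$ and $\mathbb U^+$.

By Lemma D.7, the reduction of $P_D$ is a pattern. Hence the embeddings of $P_D$ in $\mathbb G_N$ are exactly its embeddings in $\mathbb U_N^+$. Also, $\psi_D=\nu/2$ on $\mathcal I_0$. Lemma D.7 therefore shows that $X_N$ differs by $o_P(1)$ from the expression (3.9) evaluated at $\mathbb U_N^+$. It follows that $X_N\xrightarrow{d}X$.

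By Lemma D.1, $\mathbf EX_N^4$ is bounded. Thus $\mathbf EX_N\to\mathbf EX$ and $\operatorname{Var}X=\lim\operatorname{Var}X_N=s_0^2$.

Finally, $\Gamma(D,D')=0$ for $D\in\mathcal I_+$ and $D'\in\mathcal I_0$, by Lemma D.3. By Theorem C.3, the joint characteristic function of $(G_N,X_N)$ factorizes in the limit. Since $N^{-\nu/2}\sigma_N\to s$, this proves (3.10). ∎

**Proof of Theorem 3.5.** By Theorem 3.3, it suffices to show that $N^{-\nu}\widehat\sigma_N^2\xrightarrow{P}s_+^2$. The factor $\vartheta_\xi=1-f^2/\mathbf E[J_{\mathbf s}J_{\mathbf s'}]$ depends on $(\mathbf s,\mathbf s')$ only through their gluing $\xi$. It lies in $[0,1]$ by Theorem C.2(a). Expanding $J_{\mathbf s}J_{\mathbf s'}$ gives

$$
\widehat\sigma_N^2=\sum_{D,D'\in\mathcal D}\ \sum_\xi a_Da_{D'}\vartheta_\xi\,S(F_\xi(D,D')).
$$

Terms with $\psi(F_\xi)<\nu$ are $o(N^\nu)$ in $L^1$. By Lemma D.3, every other term has $D,D'\in\mathcal I$ and $\psi(Q_\xi)=\phi_D=\phi_{D'}$. If this common value is negative, then $S(Q_\xi)=0$ with probability tending to one, and hence so is $S(F_\xi)$.

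Suppose the common value is positive. Let $Q\subseteq F_\xi$ be non-empty, and let $Q_1,Q_2$ be its intersections with the two glued copies. By symmetry, assume $Q_2\ne\emptyset$. Since $Q_1\cap Q_2=Q_1\cap Q_\xi$, identity (3.2) gives

$$
\psi(Q)=\psi(Q_2)+\psi(Q_1\cup Q_\xi)-\psi(Q_\xi)\ge\phi_D>0 .
$$

Thus $\phi(F_\xi)>0$, and Lemma D.1 gives $S(F_\xi)=\mathbf ES(F_\xi)+o_P(N^\nu)$.

If $\alpha=0$, then $\mathcal I=\mathcal I_+$. The result follows because $\mathbf E\widehat\sigma_N^2=\sigma_N^2$.

If $\alpha>0$, we claim that $\vartheta_\xi\to1$ whenever $\psi(F_\xi)=\nu$. Suppose that $F_\xi$ had at least $2\tau$ marks, and take $D_0\in\mathcal D$ of size $\tau$. The graph $F_\xi(D_0,D_0)$ has the same vertices and edges as $F_\xi$, at most $2\tau$ marks, and $\psi\le\nu$. It must then have $\psi=\nu$ and exactly $2\tau$ marks. This contradicts Lemma D.3, by which its two copies share a mark.

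Hence $\mathbf E[J_{\mathbf s}J_{\mathbf s'}]\ge p_N^{2\tau-1}$, while $f^2=O(p_N^{2\tau})$, and the claim follows. The last factor in (3.6) equals one when $\alpha>0$. So $N^{-\nu}\widehat\sigma_N^2\xrightarrow{P}\sum_{D,D'\in\mathcal I_+}\Gamma(D,D')=s_+^2$. ∎

### Appendix C: Results from other sources

**Theorem C.1** (Barbour et al. (1989); see Chapter 6 of Janson et al. (2000)). *Let $S=\sum_iX_i$ be a finite sum of centered variables with a dependency graph, and let $\sigma^2=\operatorname{Var}S\in(0,\infty)$. Write $\mathcal N_i$ for the closed neighborhood of $i$. For a universal constant $C$,*

$$
d_1(S/\sigma,Z)\le\frac C{\sigma^3}\sum_i\sum_{j,k\in\mathcal N_i}\big(\mathbf E|X_iX_jX_k|+\mathbf E|X_iX_j|\,\mathbf E|X_k|\big).
$$

**Theorem C.2** (The Harris and Janson inequalities; see Chapter 2 of Janson et al. (2000)). *Consider finitely many independent Bernoulli variables.*

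*(a) Any two increasing functions of these variables have non-negative covariance.*

*(b) Let each $I_i$ be a product of some of these variables. Let $\Delta$ be the sum of $\mathbf E[I_iI_j]$ over the pairs $i\neq j$ that share a variable. Then*

$$
\prod_i(1-\mathbf EI_i)\le\mathbf P\Big(\sum_iI_i=0\Big)\le\exp\Big(-\sum_i\mathbf EI_i+\Delta\Big).
$$

**Theorem C.3** (A form of the inequality of Newman (1980)). *Let $L=\sum_D\ell_DS_D$ and $L'=\sum_D\ell'_DS_D$, with real coefficients. Then*

$$
\big|\mathbf Ee^{itL+it'L'}-\mathbf Ee^{itL}\,\mathbf Ee^{it'L'}\big|\le4|tt'|\sum_{D,D'}|\ell_D\ell'_{D'}|\operatorname{Cov}(S_D,S_{D'}).
$$

We recall the argument. Put $U=|t|\sum_D|\ell_D|S_D$, and let $g$ be $\cos tL$ or $\sin tL$. Define $U'$ and $g'$ in the same way. The functions $U\pm g$ and $U'\pm g'$ are increasing. Theorem C.2(a) then gives $|\operatorname{Cov}(g,g')|\le\operatorname{Cov}(U,U')$, and we add the four choices of $(g,g')$.

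### Appendix D: Supplementary lemmas

The first lemma adapts the usual overlap count for random graphs (cf. Ruciński (1988)) to marked graphs.

**Lemma D.1.** *Let $r\ge2$, and let $F_1,\dots,F_r$ be non-empty marked graphs with at most $2R$ vertices. Both*

$$
\sum_{(\mathbf s_1,\dots,\mathbf s_r)\text{ connected}}\mathbf E\prod_{k=1}^rI(F_k,\mathbf s_k)\qquad\text{and}\qquad|\kappa(S(F_1),\dots,S(F_r))|
$$

*are at most $r^{Cr}N^{\psi(F_1)}\prod_{k\ge2}N^{\psi(F_k)-\phi(F_k)}$.*

*Proof.* A connected family can be ordered, starting from $\mathbf s_1$, so that each later map meets the range of the earlier ones. There are at most $(r-1)!$ orders. The first map contributes $O(N^{\psi(F_1)})$.

When $\mathbf s_k$ is added, let $A\ne\emptyset$ be the set of vertices that it sends to nodes already used. There are at most $r^C$ choices for $A$ and its image, and at most $N^{|V(F_k)|-|A|}$ choices for the other nodes. Every edge or mark of $F_k$ outside $F_k[A]$ corresponds to a new independent variable. This step therefore contributes at most

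$$
r^CN^{\psi(F_k)-\psi(F_k[A])}\le r^CN^{\psi(F_k)-\phi(F_k)}.
$$

This proves the first bound.

The joint cumulant of the indicators vanishes unless the family is connected. It is a sum over at most $r^r$ partitions, with coefficients of modulus at most $r^r$. By Theorem C.2(a), each product of moments in that sum is at most $\mathbf E\prod_kI(F_k,\mathbf s_k)$. The second bound follows. ∎

**Lemma D.2.** *For each $D\in\mathcal D^\circ\setminus\mathcal M$ there is $D'\in\mathcal M$ with $j_D\le j_{D'}$ and $b_Dj_D\le N^{-\alpha}b_{D'}j_{D'}$. In particular, $b_Dj_D\le N^{-\alpha}$ and $\epsilon_D\le N^{-\alpha}\epsilon$.*

*Proof.* If $D\in\mathcal D$, take $D'\in\mathcal M$ with $D'\subsetneq D$. Then $b_D\le N^{-\alpha}b_{D'}$. For every $A$ we have $|D\setminus A|\ge|D'\setminus A|$. So $\psi_D-\phi_D\le\psi_{D'}-\phi_{D'}$, that is, $j_D\le j_{D'}$.

If $D=\emptyset$, take $D'\in\mathcal M$ of size $\tau$, so that $b_\emptyset=b_{D'}$. It suffices to show $\phi_{D'}\le\phi_\emptyset-\alpha$. Let $A$ attain $\phi_\emptyset$. If $A$ spans an edge, it meets $D'$, and the inequality follows. Otherwise $\phi_\emptyset\ge1$, while a single marked vertex gives $\phi_{D'}\le1-\alpha$. ∎

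**Lemma D.3.**

*(a) For $D,D'\in\mathcal D\cup\mathcal I$, every gluing has $\psi(F_\xi)\le\nu$. Equality holds if and only if $D,D'\in\mathcal I$ and $\psi(Q_\xi)=\phi_D=\phi_{D'}$.*

*(b) For $D,D'\in\mathcal I$, $N^{-\nu}\operatorname{Cov}(S_D,S_{D'})\to\Gamma(D,D')\ge0$. The limit is zero if $\phi_D\ne\phi_{D'}$.*

*(c) Let $\alpha>0$ and $D\in\mathcal D$. Every non-empty $Q\subseteq H_D$ with $\psi(Q)=\phi_D$ has a mark, and $\operatorname{Var}S_D\asymp N^{2\psi_D-\phi_D}$.*

*Proof.* We have $\psi(F_\xi)=\psi_D+\psi_{D'}-\psi(Q_\xi)$ and $\psi(Q_\xi)\ge\max(\phi_D,\phi_{D'})$. By Lemma D.2, $2\psi_D-\phi_D\le\nu$, with equality exactly on $\mathcal I$. This proves (a).

Pairs of maps with disjoint ranges have zero covariance. For any $D,D'$, the pairs with gluing $\xi$ and labelling $u$ contribute

$$
N^{\psi(F_\xi)}\big(w(F_\xi,u)+o(1)\big)\Big(1-p_N^{|M(Q_\xi)|}\prod_{\{i,j\}\in E(Q_\xi)}\pi_{N,u_i,u_j}\Big)\ge0
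$$

to $\operatorname{Cov}(S_D,S_{D'})$. Together with (a), this proves (b).

For (c), suppose that $Q$ has no mark. If $V(Q)$ meets $D$, adding a mark lowers $\psi$, which is impossible. Otherwise $Q$ has no edges, and $\psi(Q)\ge1>1-\alpha\ge\phi_D$, which is also impossible.

Now take $\xi$ to be the identity on a set attaining $\phi_D$, and take $u\equiv k_0$. The displayed term then has order $N^{2\psi_D-\phi_D}$. Lemma D.1 gives the matching upper bound. ∎

**Lemma D.4.** *If $\alpha>0$ and $\emptyset\ne\mathcal A\subseteq\mathcal M$, then*

$$
\kappa_3\Big(\sum_{D\in\mathcal A}S_D\Big)\asymp\max_{D\in\mathcal A}N^{3\psi_D-2\phi_D}.
$$

*Proof.* The upper bound follows from Lemma D.1 by taking a geometric mean.

For the lower bound, consider three embedding indicators with means $\mu_1,\mu_2,\mu_3$. We may assume that the means are positive, as otherwise the joint cumulant is zero. Let $1/y$ be the product of the success probabilities of the variables common to all three. Let $1/x_{ij}$ be the corresponding product for the variables common to exactly the $i$-th and $j$-th. Then

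$$
\kappa(I_1,I_2,I_3)=\mu_1\mu_2\mu_3\big[y^2x_{12}x_{13}x_{23}-y(x_{12}+x_{13}+x_{23})+2\big]\ge\mu_1\mu_2\mu_3(y-1)(y-2),
$$

because the bracket is non-decreasing in each $x_{ij}\ge1$.

The last expression is at least $-\mu_1\mu_2\mu_3/4$, and it is negative only if $1<y<2$. Once $p_N<1/2$, this forces the three maps to share an edge, and hence two nodes. The negative terms therefore total $O(\max_{D\in\mathcal A}N^{3\psi_D-4})$. This is negligible, since $\phi_D\le1$.

Now take $D\in\mathcal A$ attaining the maximum in the statement, and $A$ attaining $\phi_D$. Consider the triples of maps of $H_D$ into class $k_0$ that agree on $A$ and are otherwise disjoint. Their number is of order $N^{3R-2|A|}$. They have $\mu_k\asymp N^{\psi_D-R}$ and $y\asymp N^{|A|-\phi_D}$, and $y\to\infty$ by Lemma D.3(c). Their total contribution is of order $N^{3\psi_D-2\phi_D}$. ∎

The next lemma is an elementary instance of the method of cumulants (cf. Saulis and Statulevičius (1991)).

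**Lemma D.5.** *Let $L=L_N$ be centered, with finite moments and bounded variance. Let $\epsilon$ and $\eta$ be negative powers of $N$. Suppose that $|\kappa_r(L)|\le r^{Cr}\epsilon\eta^{r-3}$ for all $r\ge3$. Then, for fixed $t$,*

$$
\mathbf Ee^{itL}=\exp\big(-t^2\kappa_2(L)/2-it^3\kappa_3(L)/6\big)+O(\epsilon\eta).
$$

*Proof.* Put $n=2\lceil\log N\rceil$ and $P(z)=\sum_{r=2}^n\kappa_r(L)z^r/r!$. Fix $\rho>|t|$. On the disc $|z|\le\rho$, the term with $r=4$ is $O(\epsilon\eta)$. For $5\le r\le n$, the $r$-th term is at most $\epsilon\eta(n^C\rho\,\eta^{1/5})^r$, and $n^C\rho\,\eta^{1/5}\to0$. So, on this disc,

$$
P(z)=\kappa_2(L)z^2/2+\kappa_3(L)z^3/6+O(\epsilon\eta).
$$

In particular $e^{P}$ is bounded there. By Cauchy's estimate, its Taylor coefficients are $O(\rho^{-r})$, uniformly in $r$ and $N$. For $r\le n$ these coefficients equal $\mathbf EL^r/r!$.

Since $n$ is even, both $\mathbf Ee^{itL}$ and $e^{P(it)}$ differ from $\sum_{r<n}(it)^r\mathbf EL^r/r!$ by $O((|t|/\rho)^n)$. This is $O(\epsilon\eta)$ if $\rho$ is chosen large enough. ∎

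**Lemma D.6.** *Suppose $\mathcal I_0\neq\emptyset$, and let $\mathbb U_N$ be the labelled union of all patterns in the reduction of $\mathbb G_N$. For every labelled admissible $F$, $\mathbf P(\mathbb U_N\cong F)$ tends to the expression in (3.8). These limits sum to one.*

*Proof.* All graphs in this proof, including $\mathbb G_N$, are reduced. Thus adding an edge or a mark strictly lowers $\psi$.

*Step 1: structure of admissible graphs.* Every subgraph of a pattern has $\psi\ge0$. By (3.2), taking the union of any graph with a pattern cannot increase $\psi$. Two facts follow: a union of patterns has $\psi\le0$, and every subgraph of an admissible graph has $\psi\ge0$.

Let $F'$ be a simple extension of $F$, and choose a pattern $P\subseteq F'$ with $P\not\subseteq F$. By the two facts, $F\cup P$ is admissible. Hence $F'=F\cup P$ and $\psi(F\cap P)=0$. In particular, $F$ has finitely many types of simple extension. We claim that

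$$
\psi(Q)>0\quad\text{whenever }F\subsetneq Q\subsetneq F'.\tag{D.1}
$$

Indeed, $Q=F\cup(Q\cap P)$, so $\psi(Q)=\psi(Q\cap P)\ge0$. If this were zero, $Q\cap P$ would be a pattern and $Q$ would be admissible, contrary to simplicity.

*Step 2: the limiting probabilities.* The expected number of labelled copies of $F$ in $\mathbb G_N$ tends to $w(F)/\operatorname{aut}(F)$. We may therefore assume $w(F)>0$. Fix a copy $F_0$, and condition on $F_0\subseteq\mathbb G_N$. By symmetry within classes, the choice of copy is irrelevant. It suffices to show that the conditional probability of $\mathbb U_N=F_0$ tends to $e^{-\Lambda(F)}$.

Under the conditioning, a fixed graph $Q\supseteq F_0$ has $O(N^{\psi(Q)})$ expected copies that extend $F_0$. Let $\Xi$ be the number of simple extensions of $F_0$ in $\mathbb G_N$.

If $\mathbb U_N=F_0$, then $\Xi=0$. Conversely, suppose $\mathbb U_N\ne F_0$, so that some pattern $P\subseteq\mathbb G_N$ is not contained in $F_0$. The probability that $\psi(F_0\cup P)<0$ for some such $P$ tends to zero. Otherwise $F_0\cup P$ is admissible and contains a simple extension of $F_0$. So the events $\{\mathbb U_N=F_0\}$ and $\{\Xi=0\}$ differ by an event of probability $o(1)$.

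Counting by type gives $\mathbf E\Xi\to\Lambda(F)$. A simple extension has the same value of $\psi$ as $F_0$, so it has a new vertex and is present with probability $O(1/N)$.

Suppose that two distinct simple extensions $F',F''$ share an edge or a mark outside $F_0$. Then $F_0\subsetneq F'\cap F''\subsetneq F'$. By (3.2) and (D.1),

$$
\psi(F'\cup F'')=-\psi(F'\cap F'')<0.
$$

So the quantity $\Delta$ of Theorem C.2(b) tends to zero, and $\mathbf P(\Xi=0)\to e^{-\Lambda(F)}$.

*Step 3: total mass.* The expected number of patterns in $\mathbb G_N$ is bounded, so $\mathbf P(|V(\mathbb U_N)|>n)\le C/n$. There are finitely many isomorphism classes with at most $n$ vertices. A union of patterns that is not admissible has $\psi<0$, and so it occurs with probability $o(1)$. Letting $N\to\infty$ and then $n\to\infty$ shows that the limits sum to one. ∎

**Lemma D.7.** *If $D\in\mathcal I_0$, then $\psi(P_D)=0$ and*

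$$
\mathbf E\Big|N^{-\psi_D}S_D-\sum_xI(P_D,x)\,\omega_D(x)\Big|\to0,
$$

*where $x$ runs over the injective maps $A_D\to[N]$.*

*Proof.* If $\psi(H_D[A])=\psi(H_D[A'])=0$, then (3.2) gives

$$
0\le\psi(H_D[A\cup A'])\le-\psi(H_D[A\cap A'])\le0 .
$$

Thus $\psi(P_D)=0$, and $\psi(H_D[A])>0$ for every $A\supsetneq A_D$.

Let $E_x$ count the injective extensions of $x$ to $[R]$ for which all edges and marks of $H_D$ outside $P_D$ are present. Then $S_D=\sum_xI(P_D,x)E_x$, and $E_x$ is independent of $I(P_D,x)$. Uniformly in $x$,

$$
N^{-\psi_D}\mathbf EE_x=\omega_D(x)+o(1).
$$

Two extensions are independent unless they share a node outside $x(A_D)$. In that case the second sends some set $A\supsetneq A_D$ into the range of the first. Counting as in Lemma D.1,

$$
\operatorname{Var}E_x\le C\sum_{A\supsetneq A_D}N^{2\psi_D-\psi(H_D[A])}=o(N^{2\psi_D}).
$$

Hence $\mathbf E|N^{-\psi_D}E_x-\omega_D(x)|\to0$, uniformly in $x$. Since $\sum_x\mathbf EI(P_D,x)=O(1)$, the lemma follows. ∎

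### Appendix E: Computations for specific target subgraphs

**Proof of Corollary 3.4.** The three minimal covers of the triangle are equivalent by symmetry. All are therefore dominant, and

$$
\phi_D=\min\{1-\alpha,\ 2-2\alpha-\beta,\ 3-2\alpha-3\beta\}.
$$

If this is negative, then $\mathcal I=\mathcal I_-$, which proves the last assertion. In cases (a)–(c) it is zero, so $\mathcal I=\mathcal I_0$.

By (3.2), adding a pattern to an admissible graph preserves admissibility exactly when their intersection is empty or a pattern. This identifies the admissible graphs in each case.

(a) The only pattern is an edge with both ends marked. Admissible graphs are disjoint unions of such edges, and $\Lambda(F)=\sum_{k\le k'}\mathbf En_{k,k'}$. So (3.8) is the law of the independent counts $n_{k,k'}$. An edge with labels $k,k'$ contributes $6q_{k,k'}$ to $X$, and $X=6V$.

(b) A triangle with two marks is also a pattern, and it equals $P_D$. Each component of an admissible graph is an edge with marked ends, together with any number of unmarked common neighbors. Each such component adds $q_{k,k'}$ to $\Lambda(F)$. So (3.8) describes $n_{k,k'}$ components of each type, with independent Poisson$(q_{k,k'})$ numbers of common neighbors. The total number of these neighbors has the law of $V$, and $X=6V$.

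(c) The admissible graphs are sets of isolated marked vertices, and $\Lambda(F)=c$. Thus $\mathbb U$ has $n_k$ vertices with label $k$, and $\mathbb U^+$ is the stated SBM. Here $P_D$ is an edge with both ends marked, so $X=6V$.

(d) The cover formed by the center has $\psi_D=\phi_D=0$. For $R\ge3$, the cover formed by the leaves has $\psi_D=\phi_D=2-R<0$, so it is not dominant. For $R=2$ the two covers are equivalent.

Admissible graphs are disjoint unions of stars with marked centers, where a star may have no leaves. Also, $\Lambda(F)$ is $c$ plus the sum of $q_k$ over the centers. So (3.8) describes $n_k$ centers with label $k$, having independent Poisson$(q_k)$ degrees. Since $P_D=H_D$, $X$ is a positive multiple of $V$. ∎

**Proof of Proposition 4.1.** Number the vertices along the path. The minimal covers are $D_0=\{2,4\}$, $\{1,3,5\}$, $\{1,3,4\}$ and $\{2,3,5\}$.

Deleting an isolated vertex does not increase $\psi$. So in (3.4) it suffices to consider intervals and the set $\{1,2,4,5\}$. Each of these sets satisfies $|A\cap D|\le|A\cap D_0|+1$ for every three-element minimal cover $D$. Hence $\phi_D\ge\phi_{D_0}-\alpha$, while $\psi_D=\psi_{D_0}-\alpha$. Thus (B.6) applies. Evaluating (3.4) for $D_0$ on the same sets gives the stated minimum. ∎

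**Proof of Proposition 4.2.** Let $A_1$ and $A_2$ be the sides of sizes 4 and 6. Let $x$ be the extra vertex, with neighbors $y_1,y_2\in A_2$. Every cover contains $A_1$ or $A_2$. So the minimal covers are

$$
D_1=A_1\cup\{x\},\qquad D_2=A_2,\qquad D_3=A_1\cup\{y_1,y_2\},
$$

with $\psi_{D_1}=9.5-26\beta$ and $\psi_{D_2}=\psi_{D_3}=9.2-26\beta$.

*The exponents.* First let $41/120\le\beta\le19/52$. Take a set $A\not\ni x$ with $i\ge1$ vertices in $A_1$ and $k\ge1$ vertices in $A_2$. For $D=D_1,D_2,D_3$ respectively, $\psi(H_D[A])$ is at least

$$
0.7i+k-\beta ik,\qquad i+0.7k-\beta ik,\qquad 0.7i+k-0.6-\beta ik,
$$

with equality at $(i,k)=(4,6)$. These functions are affine in each variable. They are at most $0.6$ at $(4,6)$, and at least $0.7$ at the other corners of $[1,4]\times[1,6]$. Non-empty sets without edges have $\psi\ge0.7$. So $A_0=A_1\cup A_2$ is the unique minimizer among the sets that avoid $x$.

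Adding $x$ changes $\psi$ by at least $0.7-2\beta$ for $D_1$, with equality at $A_0$. For $D_2$ and $D_3$, the change is at least $1-2\beta>0$. Therefore

$$
\phi_{D_1}=\min\{8.8-24\beta,\ 9.5-26\beta\},\qquad \phi_{D_2}=\phi_{D_3}=8.2-24\beta,
$$

$$
\delta_{D_1}=0,\qquad \delta_{D_2}=\delta_{D_3}=(2\beta-0.7)_+ .
$$

At $\beta=41/120$ all three values $\phi_D$ are non-negative, so they are positive for smaller $\beta$. For $\beta>19/52$, all three covers have $\phi_D\le\psi_D<0$. The table of limit laws now follows from Theorem 3.3.

*The third moment.* By (B.2) and Lemmas D.2 and D.4,

$$
\mathbf ET_N^3\asymp\max_{D\in\mathcal M}N^{-(3\delta_D+\phi_D)/2}.
$$

For $7/20<\beta<19/52$, we have $3\delta_{D_2}+\phi_{D_2}=6.1-18\beta<0$. So the third moment diverges.

*The value of $\theta$.* Let $K=1$ and $41/120<\beta<7/20$. Then $\mathcal I_+=\{D_1\}$ and $\mathcal I_-=\{D_2,D_3\}$. The gluings counted in (3.6) are exactly the isomorphisms from $H_D[A_0]$ to $H_{D'}[A_0]$. There are none if $D\ne D'$. For $D=D'=D_1,D_2,D_3$, their numbers are $4!\,6!$, $4!\,6!$ and $4!\,2!\,4!$ respectively.

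Every union $F_\xi$ has 6 marks and 28 edges, so all the weights are equal. Hence

$$
\theta=\frac{6!}{2\cdot6!+2!\,4!}=\frac{15}{31}.
$$

*The sign of $g^*$.* Here $\tau=5$, $m(10:H)=24$ and $m(11:H)=26$. Since $H$ is bipartite, $m(t:H)\le t^2/4$ for $t\le9$. Substituting these values in (1.2) gives $g^*<0$ for $\alpha=3/10$ and $\beta\le7/20$. ∎
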